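\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\PT}{\mathbb P_T}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Recursive Margins in the Vine Copula VAR:\\
A Short Proof of the Joint Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A copula fitted to past forecast errors inherits estimation error from every
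regression that produced those forecasts. Ng and Tao (2026) obtained the
joint limit of such a fit and the terminal VAR estimates, together with a
feasible covariance and confidence intervals for joint-event probabilities.
We give a short, self-contained proof under their assumptions. The main
observation is that an expanding-sample mean of $m$ terms has size
$m^{-1/2}$ but moves by only $m^{-1}$ per period. A stationary factor
multiplying it can therefore be replaced by a moving average, and then by
its expectation. The ergodic theorem and the martingale central limit
theorem do the rest. The proof needs no maximal bounds, predictable
truncation, martingale decomposition of the VAR filter, or separated blocks.
It also gives almost-sure consistency and covers every diverging training
period that is a vanishing fraction of the sample.
\par\medskip
\noindent\textbf{Keywords}: Vine copulas, Recursive estimation, Generated
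regressors, Ergodic theorem, Martingale central limit theorem.
\par\medskip
\noindent\textbf{JEL Classification}: C13, C32, C53.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a forecaster re-estimates a VAR each month and records where each
new outcome falls in its marginal forecast distribution. A copula fitted to
this record describes how surprises occur together. Combined with the latest
margins, it gives the probability that several variables decline next month.
A standard error for that probability is not immediate. Every entry in the
record comes from a different regression, and these regressions share
observations with one another and with the latest fit.

\citet{ng_tao_2026} solve this problem for a stable VAR whose innovations
have normal margins and a vine copula. Their main result, Theorem~3.1, gives
a linear expansion with harmonic weights, a joint normal limit for all
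parameters, and a consistent positive semidefinite covariance estimator.
Their Theorem~3.2 deduces an interval at the random forecast state. We prove
both theorems in full without using any of their auxiliary results.

The difficult term is a sum over dates of a centered score derivative times
the regression error at that date. Both factors depend on past innovations
through the lagged regressors. The Cauchy--Schwarz inequality bounds the sum
by $O_p(\sqrt T)$, whereas the theorem needs $o_p(\sqrt T)$. Ng and Tao close
this gap by decomposing the VAR filter and estimating the resulting
martingale, diagonal, and telescoping terms. We apply the same crude
inequality after one averaging step. Because the regression error moves
slowly, replacing the derivative by its average over $k$ consecutive dates
changes the sum by only $O_p(k\log T)$. The average is small for large $k$
by the ergodic theorem, and this supplies the missing factor. The dependence
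between the two factors never has to be examined.

The remaining steps also shorten. The regression error equals a sample mean
up to a \emph{relative} error that vanishes almost surely. This is all the
score expansion requires, so no rate for the Gram matrix or bound on the
largest regressor is needed. One plug-in law gives consistency of both the
copula estimate and the covariance estimate. The leading term is a
martingale, and its conditional variance converges by Ces\`aro averaging.

We know of no earlier proof of the theorem other than that of Ng and Tao.
The model, the statements, and the intercept identity that removes the
slopes from the historical correction are theirs. The closest general result
is that of \citet{west_1996}, extended by \citet{west_mccracken_1998}. West
expands out-of-sample averages in the full vector of recursively estimated
parameters and obtains the harmonic weights and their limiting coefficients.
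He assumes that each estimation error is an almost surely convergent matrix
times a sample mean. We follow that plan, and Lemma~\ref{lem:first} verifies
a condition of this type. West controls the centered derivative term with a
strong mixing rate and higher moments. A proof along those lines would have
to establish the mixing rate for the VAR and then carry out the covariance
estimates. Lemma~\ref{lem:shift} replaces both tasks by one identity.

Other ingredients are also borrowed. \citet{hansen_1992} uses the principle
that a slowly varying factor can be held fixed while a weakly dependent
factor averages out. Averaging a sum over its shifts is the opening step of
van der Corput's method \citep[Chapter~1]{kuipers_niederreiter_1974}. The
plug-in law and the consistency proof adapt classical compactness arguments
\citep{jennrich_1969,newey_mcfadden_1994}. For the forecast state we keep
the separation argument of \citet[Lemma~B.1]{ng_tao_2026}, which builds on
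\citet{beutner_heinemann_smeekes_2021}.

Section~\ref{sec:model} sets out the model and estimators.
Section~\ref{sec:theory} states the two theorems and compares the proofs, and
Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:joint}
and~\ref{app:event} contain the complete arguments.

\section{Model and Estimation}\label{sec:model}

The setting is that of \citet{ng_tao_2026}, with minor changes of notation.
Assumptions~\ref{ass:var}--\ref{ass:smooth} restate their Assumptions~1--4.

\subsection{The VAR and its innovations}

Fix $n,p\ge1$ and consider the $n$-variable system
\begin{equation}\label{eq:var}
 y_t=A_0+\sum_{l=1}^pA_ly_{t-l}+D_\sigma Z_t,\qquad
 D_\sigma=\diag(\sigma_1,\ldots,\sigma_n).
\end{equation}

\begin{ass}[Stable VAR]\label{ass:var}
The parameters do not depend on $T$, every $\sigma_i$ is positive, and the
companion matrix has spectral radius below one. The vectors $Z_t$,
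$t\in\mathbb Z$, are iid with $N(0,1)$ coordinates and
$R_Z=E(Z_tZ_t')\succ0$. The data $y_{1-p},\ldots,y_T$ come from the causal
stationary solution of \eqref{eq:var}.
\end{ass}

With $x_t=(1,y_{t-1}',\ldots,y_{t-p}')'$, equation $i$ reads
$y_{it}=x_t'\beta_i+\sigma_iZ_{it}$. Put $\F_t=\sigma(Z_s:s\le t)$,
$\mu_x=Ex_t$, and $Q=E(x_tx_t')$.

\subsection{Dated marginal fits}

Let $\widehat Q_m=m^{-1}\sum_{s=1}^mx_sx_s'$. The fit at date $m$ is least
squares with two safeguards:
\begin{align*}
 \widehat\beta_{i,m}&=\begin{cases}
 \widehat Q_m^{-1}m^{-1}\sum_{s=1}^mx_sy_{is}
      &\text{if }\lambda_{\min}(\widehat Q_m)\ge m^{-1/4},\\
 0&\text{otherwise},\end{cases}\\
 \widehat v_{i,m}&=\max\Bigl\{m^{-1/4},\
   m^{-1}\sum_{s=1}^m(y_{is}-x_s'\widehat\beta_{i,m})^2\Bigr\}.
\end{align*}
The forecast distribution of $y_{it}$ and its estimate are
\[
 F^0_{i,t}(y)=\Phi\Bigl(\frac{y-x_t'\beta_i}{\sigma_i}\Bigr),\qquad
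 \widehat F_{i,t|t-1}(y)=
 \Phi\Bigl(\frac{y-x_t'\widehat\beta_{i,t-1}}{\widehat v_{i,t-1}^{1/2}}\Bigr).
\]
The record stores $\widehat F_{i,t|t-1}(y_{it})=\Phi(\widehat Z_{it})$, where
$\widehat Z_{it}=(y_{it}-x_t'\widehat\beta_{i,t-1})/\widehat v_{i,t-1}^{1/2}$,
for the dates $b<t\le T$. The training length $b=b_T$ is any deterministic
integer sequence with
\begin{equation}\label{eq:burn}
 b\to\infty,\qquad b/T\to0.
\end{equation}
This includes the choice $b=\lceil T^\eta\rceil$, $0<\eta<1$, of Ng and Tao.
We take $T$ large enough that $1\le b<T$, and write
$\PT f_t=(T-b)^{-1}\sum_{t=b+1}^Tf_t$ for an average over the record.

\subsection{The sequential vine estimator}

Number the retained edges of a simplified regular vine $j=1,\ldots,n_V$ in
tree order. The copula $C_\theta$ has density
\[
 c_\theta(u)=\prod_{j=1}^{n_V}c_{j,\theta_j}\{V_j(\theta_{<j},u)\},
\]
where $V_j$ is the pair of conditional distribution values passed to edge
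$j$ by the earlier trees \citep{aas_2009}.

\begin{ass}[Fixed vine]\label{ass:vine}
The vine, its truncation depth, and its pair families are fixed, and the pair
densities are positive on $(0,1)^2$. The parameter space
$\Theta=\prod_j\Theta_j$ is a compact subset of a Euclidean space. The copula
of $Z_t$ is $C_{\theta_0}$, with $\theta_0$ interior to $\Theta$.
\end{ass}

The objective of edge $j$ is
$\ell_j(\theta,z)=\log c_{j,\theta_j}[V_j\{\theta_{<j},\Phi(z)\}]$, with
$\Phi$ applied to each coordinate. It depends on $\theta$ only through
$(\theta_{<j},\theta_j)$. As in \citet{hobaek_haff_2013}, the edges are
fitted one at a time, with ties resolved by a fixed measurable rule:
\begin{equation}\label{eq:fit}
 \widehat\theta_j\in\argmax_{\theta_j\in\Theta_j}
 \PT\,\ell_j(\widehat\theta_{<j},\theta_j,\widehat Z_t).
\end{equation}

\section{Inference for Parameters and Event Probabilities}\label{sec:theory}

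We first state the joint limit of the copula and terminal VAR estimates. The
event interval is then a consequence of that limit.

\subsection{Edge scores and their regularity}

Let $g=(g_1',\ldots,g_{n_V}')'$ stack the own-edge scores
$g_j(\theta,z)=\partial_{\theta_j}\ell_j(\theta,z)$, and let
$L_j(\theta_{<j},\theta_j)=E\ell_j(\theta,Z_t)$.

\begin{ass}[Identification and curvature]\label{ass:id}
For each $j$, the function $L_j(\theta_{<j,0},\cdot)$ has $\theta_{j,0}$ as
its only maximizer on $\Theta_j$, and
$-E\partial_{\theta_j}g_j(\theta_0,Z_t)\succ0$.
\end{ass}

\begin{ass}[Polynomial envelopes]\label{ass:smooth}
There are a neighborhood $\mathcal N$ of $\Theta$ and finite constants $C,r$
with the following property. For multi-indices with $|\nu_2|\le2$ and
$0\le|\nu_1|+|\nu_2|\le3$, each derivative
$\partial_\theta^{\nu_1}\partial_z^{\nu_2}\ell_j$ is continuous on
$\mathcal N\times\R^n$ and bounded there in absolute value by $C(1+\|z\|^r)$.
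\end{ass}

Define
\begin{align*}
 \varphi(z)&=(z_1,\ldots,z_n,z_1^2-1,\ldots,z_n^2-1)',&
 J&=E\partial_\theta g(\theta_0,Z_t),\\
 B(\theta,z)&=-\partial_zg(\theta,z)\bigl(I_n,\ \tfrac12\diag(z)\bigr),&
 B_g&=EB(\theta_0,Z_t).
\end{align*}
The matrix $B(\theta,z)$ is the derivative of the score at $(u,a)=0$ when
each $z_i$ is replaced by $(z_i-u_i)/\sqrt{1+a_i}$. With a time subscript,
$g_t$ and $\varphi_t$ stand for $g(\theta_0,Z_t)$ and $\varphi(Z_t)$.

\subsection{The joint limit}

The normalized errors of the fit at date $m$ are
$d_{i,m}=(\widehat\beta_{i,m}-\beta_i)/\sigma_i$ and
$a_{i,m}=\widehat v_{i,m}/\sigma_i^2-1$. Their influences are
$w_{i,t}=Q^{-1}x_tZ_{it}$ and $Z_{it}^2-1$. Collect these as
\begin{align*}
 \delta_m&=(d_{1,m}',\ldots,d_{n,m}',a_{1,m},\ldots,a_{n,m})',\qquad
 \Delta_T=((\widehat\theta-\theta_0)',\delta_T')',\\
 e_t&=(w_{1,t}',\ldots,w_{n,t}',Z_{1t}^2-1,\ldots,Z_{nt}^2-1)'.
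\end{align*}
Appendix~\ref{app:prelim} shows that $Q$ and $J$ are invertible. The limiting
covariance is
\begin{equation}\label{eq:W}
 \W=E(\xi_t\xi_t'+\kappa_t\kappa_t'),\qquad
 \xi_t=\begin{pmatrix}-J^{-1}(g_t+B_g\varphi_t)\\e_t\end{pmatrix},\qquad
 \kappa_t=\begin{pmatrix}-J^{-1}B_g\varphi_t\\0\end{pmatrix}.
\end{equation}
To estimate it, let
$\widehat J=\PT\partial_\theta g(\widehat\theta,\widehat Z_t)$ and
$\widehat B_g=\PT B(\widehat\theta,\widehat Z_t)$. Form
$\widehat\xi_t$ and $\widehat\kappa_t$ by putting
$(\widehat\theta,\widehat Z_t,\widehat J,\widehat B_g,\widehat Q_T)$ in place
of $(\theta_0,Z_t,J,B_g,Q)$, and set
\begin{equation}\label{eq:What}
 \widehat\W=\PT(\widehat\xi_t\widehat\xi_t'+\widehat\kappa_t\widehat\kappa_t').
\end{equation}
An identity matrix is substituted when $\widehat J$ or $\widehat Q_T$ is
singular. Equations \eqref{eq:W} and \eqref{eq:What} define the same matrices
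as equations (3.4) and (3.10) of \citet{ng_tao_2026}.

\begin{thm}[Joint limit; Ng and Tao, Theorem 3.1]\label{thm:joint}
Let Assumptions~\ref{ass:var}--\ref{ass:smooth} and \eqref{eq:burn} hold, and
put $h_{T,s}=\sum_{m=\max(b,s)}^{T-1}m^{-1}$, with $h_{T,T}=0$.
\begin{enumerate}
\item[\textup{(i)}] $\widehat\theta\to\theta_0$ almost surely.
\item[\textup{(ii)}] The estimators have the expansions
\begin{align}
 \sqrt T(\widehat\theta-\theta_0)
 &=-\frac{J^{-1}}{\sqrt T}\sum_{s=1}^T
   \bigl[\mathbf1\{s>b\}g_s+h_{T,s}B_g\varphi_s\bigr]+o_p(1),\label{eq:exp-theta}\\
 \sqrt T\delta_T&=\frac1{\sqrt T}\sum_{s=1}^Te_s+o_p(1).\label{eq:exp-delta}
\end{align}
\item[\textup{(iii)}] $\sqrt T\Delta_T\Longrightarrow N(0,\W)$.
\item[\textup{(iv)}] $\widehat\W$ is positive semidefinite, and
$\widehat\W\to\W$ almost surely.
\item[\textup{(v)}]
$\max_i\sup_y|\widehat F_{i,T+1|T}(y)-F^0_{i,T+1}(y)|=O_p(T^{-1/2})$.
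\end{enumerate}
\end{thm}

The original statement has $b=\lceil T^\eta\rceil$ and convergence in
probability in (i) and (iv). The slightly stronger form costs nothing extra.

The two terms of $\W$ have a direct explanation. Up to a negligible error,
observation $s$ contributes $\xi_s+(h_{T,s}-1)\kappa_s$ to the expansion. In
the limit, the weights $h_{T,s}-1$ have mean zero and mean square one across
dates. The cross term therefore drops out, and exactly one copy of
$E(\kappa_t\kappa_t')$ is added. Table~\ref{tab:compare} lists what replaces
each part of the original argument.

\begin{table}[!htbp]
\centering\small
\caption{The two proofs compared}\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{3.1cm}LL@{}}
\toprule
Task & Ng and Tao (their numbering) & This paper\\
\midrule
Dated and terminal regressions &
Moment rates, maximal bounds, and predictable localization (Lemmas
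S1.4--S1.5); a separate terminal expansion (Lemma A.2) &
One pathwise relative-error bound (Lemma~\ref{lem:first})\\
Consistency and fitted moments &
A uniform law and perturbation bounds with rates (Proposition A.1 and
supplement) &
One plug-in law without rates (Lemma~\ref{lem:plug})\\
Centered score derivative &
Filter decomposition and summation by parts (Lemma A.1); a further
martingale bound (Proposition A.1) &
One shift identity and Cauchy--Schwarz (Lemma~\ref{lem:shift})\\
Normal limit &
Finite-lag truncation, separated blocks, and the Lindeberg--Feller theorem
(Lemma A.3) &
Ces\`aro averaging and the martingale central limit theorem\\
Event interval &
State separation; localized bounds for the remainder, gradient, and variance &
The same separation; continuous mapping\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{An interval for the event probability}

Fix thresholds $c\in\R^n$. For a state $x$, put
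$z_i(x)=(c_i-x'\beta_i)/\sigma_i$ and
$\widehat z_i(x)=(c_i-x'\widehat\beta_{i,T})/\widehat v_{i,T}^{1/2}$. With
$H(\theta,z)=C_\theta\{\Phi(z)\}$, the target and its estimate are
\[
 p_{T+1}=P(y_{T+1}\le c\mid\F_T)=H\{\theta_0,z(x_{T+1})\},\qquad
 \widehat p_{T+1}=H\{\widehat\theta,\widehat z(x_{T+1})\}.
\]
Let $\gamma(x)$ stack, in the order of $\Delta_T$, the blocks
\begin{equation}\label{eq:grad}
 \partial_\theta H,\qquad -(\partial_{z_i}H)\,x\quad(i\le n),\qquad
 -\tfrac12z_i\,\partial_{z_i}H\quad(i\le n),
\end{equation}
evaluated at $\{\theta_0,z(x)\}$, and put $\tau^2(x)=\gamma(x)'\W\gamma(x)$.
Let $X$ be distributed as $x_t$.

\begin{ass}[Event regularity]\label{ass:event}
\textup{(i)} $C_\theta(u)$ is continuously differentiable in $(\theta,u)$ on
$\mathcal N_0\times(0,1)^n$ for some open set $\mathcal N_0\ni\theta_0$.
\textup{(ii)} $\tau^2(X)>0$ almost surely.
\end{ass}

Ng and Tao ask for two derivatives in part (i), but one is enough. Let
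$\widehat\gamma$ be \eqref{eq:grad} evaluated at $x=x_{T+1}$ and
$\{\widehat\theta,\widehat z(x_{T+1})\}$, or zero if that is undefined. Put
$\widehat\tau^2=\widehat\gamma'\widehat\W\widehat\gamma$.

\begin{thm}[Event inference; Ng and Tao, Theorem 3.2]\label{thm:event}
Add Assumption~\ref{ass:event}(i) to the conditions of
Theorem~\ref{thm:joint}, and take $G\sim N(0,\W)$ independent of $X$. Then
\[
 \bigl(\sqrt T(\widehat p_{T+1}-p_{T+1}),\,x_{T+1}\bigr)
 \Longrightarrow(\gamma(X)'G,\,X),\qquad
 \widehat\tau^2-\tau^2(x_{T+1})\to_p0.
\]
Under Assumption~\ref{ass:event}(ii) as well, the ratio
$\sqrt T(\widehat p_{T+1}-p_{T+1})/\widehat\tau$, read as zero when
$\widehat\tau=0$, converges in distribution to $N(0,1)$. For each
$\alpha\in(0,1)$, the interval
$[\widehat p_{T+1}\pm\Phi^{-1}(1-\alpha/2)\widehat\tau/\sqrt T]\cap[0,1]$
then contains $p_{T+1}$ with probability tending to $1-\alpha$.
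\end{thm}

\section{Conclusion}\label{sec:conclusion}

The historical correction in the Vine Copula VAR rests on two features of
the dated regressions. Each estimation error is a sample mean up to a
vanishing relative error, and that mean changes slowly relative to its size.
Ergodicity then allows the score derivative to be replaced by its
expectation, and the harmonic weights appear when two sums are exchanged.
Stability of the VAR enters the joint limit only by making the regressors a
stationary function of past innovations with finite moments. The verification
of the assumptions for Gaussian and Clayton pairs, the refit comparison, and
the numerical evidence are separate contributions of \citet{ng_tao_2026},
which we have not revisited.

\clearpage
\appendix
{\noindent\LARGE\bfseries Appendices\par}

\section{The Joint Limit of the Copula and VAR Estimates}\label{app:joint}

The conditions of Theorem~\ref{thm:joint} are in force. After some elementary
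facts, we prove three lemmas and then the theorem. We write $\|\cdot\|$ for
the Euclidean or operator norm, $\|Y\|_2=(E\|Y\|^2)^{1/2}$,
$E_s=E(\cdot\mid\F_s)$, and $\bar f_m=m^{-1}\sum_{s=1}^mf_s$.

\subsection{Standard results and elementary facts}\label{app:prelim}

Call $f_t=f(Z_t,Z_{t-1},\ldots)$, for a fixed measurable $f$, a
\emph{stationary functional}. Besides the basic rules of weak convergence, we
use two textbook theorems.
\begin{enumerate}
\item[(E)] \emph{Ergodic theorem} \citep[Chapter~6]{durrett_2019}. For an
integrable stationary functional, $\bar f_m\to Ef_t$ almost surely. The
convergence also holds in $L^2$ if $\|f_t\|_2<\infty$.
\item[(M)] \emph{Martingale central limit theorem}
\citep[Corollary~3.1, with the Cram\'er--Wold device]{hall_heyde_1980}.
Let $Y_{T,s}$, $1\le s\le T$, be $\F_s$-measurable vectors with
$E_{s-1}Y_{T,s}=0$. Suppose $T^{-2}\sum_sE\|Y_{T,s}\|^4\to0$ and
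$T^{-1}\sum_sE_{s-1}(Y_{T,s}Y_{T,s}')\to_p\Sigma$, a constant and possibly
singular matrix. Then $T^{-1/2}\sum_sY_{T,s}\Longrightarrow N(0,\Sigma)$.
\end{enumerate}
Since $\PT f_t=(T\bar f_T-b\bar f_b)/(T-b)$, (E) also gives
$\PT f_t\to Ef_t$ almost surely.

By stability,
\begin{equation}\label{eq:ma}
 x_{t+1}=\mu_x+\sum_{l\ge0}\Psi_lZ_{t-l},\qquad\sum_{l\ge0}\|\Psi_l\|<\infty.
\end{equation}
Thus $x_t$ is an $\F_{t-1}$-measurable stationary functional, independent of
$Z_t$, and both vectors have moments of every order.

To see that $Q\succ0$, suppose $u_0+\sum_{l=1}^pu_l'y_{t-l}=0$ almost surely.
If $l\ge1$ were the smallest lag with $u_l\ne0$, the left side would have
variance $u_l'D_\sigma R_ZD_\sigma u_l>0$ given $\F_{t-l-1}$. Hence
$u_1,\ldots,u_p$ vanish, and so does $u_0$. The matrix $J$ is invertible
because it is block triangular with negative definite diagonal blocks.
Assumption~\ref{ass:smooth} allows $L_j$ to be differentiated under the
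expectation at its interior maximum, which gives $Eg_t=0$.

Finally, $E_{t-1}e_t=0$, so the $e_t$ are orthogonal and
\begin{equation}\label{eq:size}
 \|\bar e_m\|_2=\frac{\|e_0\|_2}{\sqrt m},\qquad
 \sum_{t=b+1}^T\|\bar e_{t-1}\|_2\le2\|e_0\|_2\sqrt T.
\end{equation}

\subsection{Dated fits and averages over the record}

\begin{lemma}[Relative error of the dated fits]\label{lem:first}
Almost surely, $\bar e_m\to0$ and there are $\epsilon_m\to0$ such that
$\|\delta_m-\bar e_m\|\le\epsilon_m\|\bar e_m\|$ for all large $m$. In
particular, $\delta_m\to0$.
\end{lemma}

\begin{proof}
By (E), $\widehat Q_m\to Q\succ0$ and $\bar e_m\to0$ on almost every path. On
such a path the eigenvalue safeguard is eventually inactive, and the normal
equations give
\[
 d_{i,m}=\widehat Q_m^{-1}Q\,\bar w_{i,m},\qquad
 \frac1{m\sigma_i^2}\sum_{s=1}^m(y_{is}-x_s'\widehat\beta_{i,m})^2-1
 =\frac1m\sum_{s=1}^m(Z_{is}^2-1)-d_{i,m}'\widehat Q_md_{i,m}.
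\]
The last expression tends to zero. The variance floor is therefore
eventually inactive too, and the expression then equals $a_{i,m}$. The claim
follows because $\widehat Q_m^{-1}Q\to I$ and
$d_{i,m}'\widehat Q_md_{i,m}=O(\|\bar e_m\|^2)$.
\end{proof}

For $\delta=(d_1',\ldots,d_n',a_1,\ldots,a_n)'$ with all $a_i>-1$, let
$Z_t(\delta)$ have coordinates $(Z_{it}-x_t'd_i)/\sqrt{1+a_i}$. Then
\[
 Z_t=Z_t(0),\qquad\widehat Z_t=Z_t(\delta_{t-1}).
\]
On $\|\delta\|\le1/2$, the map $Z_t(\cdot)$ and its first two derivatives are
bounded by a constant times $\|x_t\|+\|Z_t\|$.

\begin{lemma}[Plug-in law]\label{lem:plug}
Let $F(\theta,z,x)$ be continuous and bounded by a polynomial in
$\|z\|+\|x\|$, uniformly over $\theta\in\Theta$. Then
$M(\theta)=EF(\theta,Z_t,x_t)$ is continuous on $\Theta$, and almost surely
\[
 \sup_{\theta\in\Theta}\|\PT F(\theta,\widehat Z_t,x_t)-M(\theta)\|\to0.
\]
\end{lemma}

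\begin{proof}
For $0<\epsilon\le1/2$, let $\omega_t(\epsilon)$ be the supremum of
$\|F\{\theta,Z_t(\delta),x_t\}-F(\vartheta,Z_t,x_t)\|$ over
$\|\delta\|\le\epsilon$ and $\theta,\vartheta\in\Theta$ with
$\|\theta-\vartheta\|\le\epsilon$. Uniform continuity on compact sets and
dominated convergence give $E\omega_t(\epsilon)\to0$ as $\epsilon\to0$. In
particular, $M$ is continuous. By Lemma~\ref{lem:first} and $b\to\infty$,
almost surely $\sup_{t>b}\|\delta_{t-1}\|\le\epsilon$ for large $T$. Compare
each $\theta$ with the nearest point $\vartheta$ of a finite $\epsilon$-net
of $\Theta$. The supremum in the lemma is then at most
\[
 \PT\omega_t(\epsilon)
 +\max_\vartheta\|\PT F(\vartheta,Z_t,x_t)-M(\vartheta)\|+E\omega_t(\epsilon).
\]
By (E), this converges almost surely to $2E\omega_t(\epsilon)$. Let
$\epsilon\to0$ along a sequence.
\end{proof}

The next lemma is the main step. It allows any dependence between $f_t$ and
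$\bar e_{t-1}$.

\begin{lemma}[Averaging over shifts]\label{lem:shift}
Let $f_t$ be a matrix-valued stationary functional with $Ef_t=0$ and
$\|f_t\|_2<\infty$. Then
$E\bigl\|\sum_{t=b+1}^Tf_t\bar e_{t-1}\bigr\|=o(\sqrt T)$.
\end{lemma}

\begin{proof}
Put $q_t=\bar e_{t-1}$ for $b<t\le T$ and $q_t=0$ for all other integers $t$.
For $m\ge2$, the increment $\bar e_m-\bar e_{m-1}=(e_m-\bar e_{m-1})/m$ has
$L^2$ norm at most $2\|e_0\|_2/m$. Counting also the jumps at the two ends,
\[
 \sum_t\|q_t-q_{t-1}\|_2\le2\|e_0\|_2(1+\log T).
\]
For a shift by $l$ dates the bound is multiplied by $l$. Since
$\sum_tf_{t+l}q_t=\sum_tf_tq_{t-l}$, every integer $k\ge1$ gives
\[
 \sum_tf_tq_t=\sum_t\Bigl(\frac1k\sum_{l=1}^kf_{t+l}\Bigr)q_t
              +\frac1k\sum_{l=1}^k\sum_tf_t(q_t-q_{t-l}).
\]
Apply Cauchy--Schwarz to each product, and use stationarity and
\eqref{eq:size}:
\[
 \frac1{\sqrt T}E\Bigl\|\sum_tf_tq_t\Bigr\|
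 \le2\|e_0\|_2\Bigl\{\|\bar f_k\|_2+k\|f_0\|_2\frac{1+\log T}{\sqrt T}\Bigr\}.
\]
Let $T\to\infty$ and then $k\to\infty$. By (E), $\|\bar f_k\|_2\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\paragraph{Consistency.}
Take a path on which Lemma~\ref{lem:plug} holds for every $\ell_j$, and let
$\theta^*$ be any limit point of $\widehat\theta$ in the compact set
$\Theta$. Passing to the limit along a subsequence in \eqref{eq:fit} gives
\[
 L_j(\theta^*_{<j},\theta^*_j)\ge L_j(\theta^*_{<j},\theta_{j,0})
 \qquad\text{for every }j.
\]
Assumption~\ref{ass:id} and induction on $j$ force $\theta^*=\theta_0$. This
proves (i).

\paragraph{Linearization.}
Lemma~\ref{lem:first} and $\sqrt T\bar e_T=O_p(1)$ give
\eqref{eq:exp-delta}. For the copula estimate, fix a closed ball around
$\theta_0$ in the interior of $\Theta$. By Assumption~\ref{ass:smooth}, the
map $(\theta,\delta)\mapsto g\{\theta,Z_t(\delta)\}$ is twice continuously
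differentiable for $\theta$ in this ball and $\|\delta\|\le1/2$. Its first
and second derivatives are bounded there by a polynomial $W_t$ in
$\|x_t\|+\|Z_t\|$. Denote its derivatives in $\theta$ and $\delta$ at
$(\theta_0,0)$ by $J_t$ and $K_t$. In this step, sums over $t$ run from
$b+1$ to $T$.

Almost surely, for large $T$, the estimate $\widehat\theta$ lies in the ball
and $\sup_{t>b}\|\delta_{t-1}\|\le1/2$. The first-order conditions of
\eqref{eq:fit} then read $\sum_tg\{\widehat\theta,Z_t(\delta_{t-1})\}=0$.
Expanding each term around $(\theta_0,0)$ yields
\begin{align*}
 \Bigl\|\frac1T\sum_t(g_t+K_t\bar e_{t-1})+J(\widehat\theta-\theta_0)\Bigr\|
 &\le\Bigl\{\Bigl\|\frac1T\sum_tJ_t-J\Bigr\|
     +\frac{\|\widehat\theta-\theta_0\|}T\sum_tW_t\Bigr\}
     \|\widehat\theta-\theta_0\|\\
 &\quad+\frac1T\sum_tW_t
     \bigl\{\|\delta_{t-1}-\bar e_{t-1}\|+\|\delta_{t-1}\|^2\bigr\}.
\end{align*}
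The first expression in braces tends to zero almost surely, by (E) and (i).
By Lemma~\ref{lem:first}, the second is almost surely at most
$o(1)\|\bar e_{t-1}\|$, uniformly in $t>b$. Put
\[
 S_T=\frac1{\sqrt T}\sum_t(g_t+K_t\bar e_{t-1}),\qquad
 R_T=\frac1{\sqrt T}\sum_tW_t\|\bar e_{t-1}\|.
\]
We have shown that, with probability tending to one,
\begin{equation}\label{eq:basic}
 \|S_T+J\sqrt T(\widehat\theta-\theta_0)\|
 \le o_p(1)\bigl\{\sqrt T\|\widehat\theta-\theta_0\|+R_T\bigr\}.
\end{equation}
Cauchy--Schwarz and \eqref{eq:size} give $ER_T\le2\|W_0\|_2\|e_0\|_2$. Since
the $g_t$ are centered, iid, and square integrable, and $\|K_t\|\le W_t$,
also $S_T=O_p(1)$. As $J$ is invertible, \eqref{eq:basic} first gives
$\sqrt T(\widehat\theta-\theta_0)=O_p(1)$ and then
\begin{equation}\label{eq:solved}
 \sqrt T(\widehat\theta-\theta_0)=-J^{-1}S_T+o_p(1).
\end{equation}

\paragraph{Harmonic weights.}
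Lemma~\ref{lem:shift} with $f_t=K_t-EK_t$ lets us replace $K_t$ by $EK_t$ in
$S_T$ at a cost of $o_p(1)$. Define the matrix $\Pi(x)$ by
$\Pi(x)\delta=(x'd_1,\ldots,x'd_n,a_1,\ldots,a_n)'$. The chain rule gives
$K_t=B(\theta_0,Z_t)\Pi(x_t)$, so $EK_t=B_g\Pi(\mu_x)$ by independence. Let
$\iota=(1,0,\ldots,0)'$. Because $\iota'x_t=1$, we have Ng and Tao's
intercept identity $Q\iota=\mu_x$. Hence
$\mu_x'w_{i,s}=\iota'x_sZ_{is}=Z_{is}$, that is, $\Pi(\mu_x)e_s=\varphi_s$.
It follows that
\[
 S_T=\frac1{\sqrt T}\sum_{t=b+1}^T(g_t+B_g\bar\varphi_{t-1})+o_p(1).
\]
For any sequence $f_s$, exchanging the order of summation gives
\begin{equation}\label{eq:swap}
 \sum_{m=b}^{T-1}\bar f_m=\sum_{s=1}^Th_{T,s}f_s.
\end{equation}
With $f_s=\varphi_s$, this turns \eqref{eq:solved} into \eqref{eq:exp-theta}
and proves (ii).

\paragraph{The normal limit.}
Since $E\|T^{-1/2}\sum_{s=1}^bg_s\|^2=O(b/T)$, the indicator in
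\eqref{eq:exp-theta} can be dropped. Thus
\begin{equation}\label{eq:array}
 \sqrt T\Delta_T=\frac1{\sqrt T}\sum_{s=1}^TY_{T,s}+o_p(1),\qquad
 Y_{T,s}=\xi_s+(h_{T,s}-1)\kappa_s.
\end{equation}
These are martingale differences. Because $0\le h_{T,s}\le1+\log T$, we have
$T^{-2}\sum_sE\|Y_{T,s}\|^4=O(T^{-1}\log^4T)\to0$.

For an integrable stationary functional, \eqref{eq:swap}, (E), and Ces\`aro's
lemma give $T^{-1}\sum_sh_{T,s}f_s\to Ef_t$, and therefore
\begin{equation}\label{eq:mean-zero}
 \frac1T\sum_{s=1}^T(h_{T,s}-1)f_s\to0\qquad\text{almost surely}.
\end{equation}
Next, $\sum_sh_{T,s}=T-b$ by \eqref{eq:swap}. Grouping pairs $(m,m')$ by
their maximum gives
\[
 \sum_{s=1}^Th_{T,s}^2=\sum_{m,m'=b}^{T-1}\frac{\min(m,m')}{mm'}
 =\sum_{m=b}^{T-1}\frac{2(m-b)+1}m
 =2(T-b)+O\bigl(b\{1+\log(T/b)\}\bigr).
\]
The right side is $2T+o(T)$, so $T^{-1}\sum_s(h_{T,s}-1)^2\to1$. As
$\kappa_s$ is a function of $Z_s$ alone,
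\[
 E_{s-1}(Y_{T,s}Y_{T,s}')=E_{s-1}(\xi_s\xi_s')
 +(h_{T,s}-1)E_{s-1}(\xi_s\kappa_s'+\kappa_s\xi_s')
 +(h_{T,s}-1)^2E(\kappa_s\kappa_s').
\]
The two conditional expectations on the right are fixed polynomials in $x_s$.
Averaged over $s$, the three terms converge almost surely to
$E(\xi_t\xi_t')$ by (E), to zero by \eqref{eq:mean-zero}, and to
$E(\kappa_t\kappa_t')$. Now (M) proves (iii).

\paragraph{The covariance estimator.}
An average of outer products is positive semidefinite, as is the identity
matrix. Put $\zeta(\theta,z,x)=(g(\theta,z)',\varphi(z)',(z\otimes x)')'$.
Apply Lemma~\ref{lem:plug} to $\partial_\theta g$, $B$, and $\zeta\zeta'$, and
use (i). Almost surely,
\[
 \widehat J\to J,\qquad\widehat B_g\to B_g,\qquad
 \PT(\zeta\zeta')(\widehat\theta,\widehat Z_t,x_t)
 \to E(\zeta\zeta')(\theta_0,Z_t,x_t).
\]
Also $\widehat Q_T\to Q$, so both inverses eventually exist. The vectors
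$\widehat\xi_t$ and $\widehat\kappa_t$ are linear in
$\zeta(\widehat\theta,\widehat Z_t,x_t)$, with coefficients that are
polynomials in $\widehat J^{-1}$, $\widehat B_g$, and $\widehat Q_T^{-1}$.
Thus $\widehat\W$ is a continuous function of these four convergent matrices,
and its value at their limits is $\W$. This proves (iv).

\paragraph{The terminal margins.}
Put $z=(y-x_{T+1}'\beta_i)/\sigma_i$ and $w=(z-u)/\sqrt{1+a}$. Then $\Phi(w)$
equals $F^0_{i,T+1}(y)$ at $(u,a)=0$ and equals $\widehat F_{i,T+1|T}(y)$ at
$(u,a)=(x_{T+1}'d_{i,T},a_{i,T})$. Its partial derivatives in $u$ and $a$ are
$-\Phi'(w)/\sqrt{1+a}$ and $-w\Phi'(w)/\{2(1+a)\}$. Both are at most one in
absolute value when $|a|\le1/2$. So, with probability tending to one,
\[
 \max_i\sup_y|\widehat F_{i,T+1|T}(y)-F^0_{i,T+1}(y)|
 \le(\|x_{T+1}\|+1)\|\delta_T\|.
\]
Stationarity and \eqref{eq:exp-delta} make the right side $O_p(T^{-1/2})$,
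which proves (v).\qed

\begin{remark}[Covariance blocks]
Independence of $x_t$ and $Z_t$ and the identity $Q^{-1}\mu_x=\iota$ give
\[
 E(w_{i,t}w_{k,t}')=(R_Z)_{ik}Q^{-1},\qquad
 E\{f(Z_t)w_{i,t}'\}=E\{f(Z_t)Z_{it}\}\iota'
\]
for every square-integrable $f(Z_t)$. All coordinates of $\xi_t$ and
$\kappa_t$ other than the $w_{i,t}$ are functions of $Z_t$. Substitution in
\eqref{eq:W} therefore gives the block formulas (3.5) and (3.6) of
\citet{ng_tao_2026}.
\end{remark}

\section{The Event Probability at the Terminal State}\label{app:event}

Once the estimation error and the terminal state converge jointly, every
quantity in Theorem~\ref{thm:event} is a continuous function of one weakly
convergent vector.

\begin{proof}[Proof of Theorem~\ref{thm:event}]
We first separate the state from the estimation error, as Ng and Tao do. With
$k=\lfloor\sqrt T\rfloor$ and the notation of \eqref{eq:ma} and
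\eqref{eq:array}, put
\[
 U_T=\frac1{\sqrt T}\sum_{s=1}^{T-k}Y_{T,s},\qquad
 X_T=\mu_x+\sum_{l=0}^{k-1}\Psi_lZ_{T-l}.
\]
These vectors depend on disjoint sets of innovations and are independent. By
orthogonality, the part of the normalized sum omitted from $U_T$ has second
moment $O(kT^{-1}\log^2T)\to0$. By \eqref{eq:ma}, $\|x_{T+1}-X_T\|_2\to0$.
Thus $U_T\Longrightarrow G$ and $X_T\Longrightarrow X$, and independence
makes the convergence joint. Theorem~\ref{thm:joint} and Slutsky's lemma now
give
\begin{equation}\label{eq:four}
 (\sqrt T\Delta_T,\ x_{T+1},\ \Delta_T,\ \widehat\W)
 \Longrightarrow(G,\ X,\ 0,\ \W).
\end{equation}

For $\Delta=((\theta-\theta_0)',\delta')'$ in a small open ball around zero
and any state $x$, define
\[
 \pi(x,\Delta)=H\Bigl(\theta,\
   \Bigl\{\frac{z_i(x)-x'd_i}{\sqrt{1+a_i}}\Bigr\}_{i\le n}\Bigr).
\]
By Assumption~\ref{ass:event}(i), $\partial_\Delta\pi$ is continuous in
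$(x,\Delta)$, and the chain rule gives $\partial_\Delta\pi(x,0)=\gamma(x)$.
With probability tending to one, $\Delta_T$ lies in the ball. In that case
$p_{T+1}=\pi(x_{T+1},0)$, $\widehat p_{T+1}=\pi(x_{T+1},\Delta_T)$, and
\[
 \sqrt T(\widehat p_{T+1}-p_{T+1})
 =\Bigl\{\int_0^1\partial_\Delta\pi(x_{T+1},u\Delta_T)\,du\Bigr\}'\sqrt T\Delta_T.
\]
Both the integral and $\widehat\gamma$ are continuous functions of
$(x_{T+1},\Delta_T)$ that equal $\gamma(x)$ at $(x,0)$. The continuous
mapping theorem applied to \eqref{eq:four} yields
\[
 \bigl(\sqrt T(\widehat p_{T+1}-p_{T+1}),\ x_{T+1},\ \widehat\tau^2,\
       \tau^2(x_{T+1})\bigr)
 \Longrightarrow\bigl(\gamma(X)'G,\ X,\ \tau^2(X),\ \tau^2(X)\bigr),
\]
which contains the first two claims. If $\tau^2(X)>0$ almost surely, the
portmanteau theorem gives $P(\widehat\tau=0)\to0$, and the studentized ratio
converges in distribution to $\gamma(X)'G/\tau(X)$. This limit is standard
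normal given $X$, and hence unconditionally. The coverage statement follows
because $p_{T+1}\in[0,1]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aas et~al.(2009)]{aas_2009}
Aas, K., Czado, C., Frigessi, A., Bakken, H., 2009. Pair-copula constructions
of multiple dependence. Insurance: Mathematics and Economics 44, 182--198.

\bibitem[Beutner et~al.(2021)]{beutner_heinemann_smeekes_2021}
Beutner, E., Heinemann, A., Smeekes, S., 2021. A justification of conditional
confidence intervals. Electronic Journal of Statistics 15, 2517--2565.

\bibitem[Durrett(2019)]{durrett_2019}
Durrett, R., 2019. Probability: Theory and Examples, 5th ed. Cambridge
University Press, Cambridge.

\bibitem[Hall and Heyde(1980)]{hall_heyde_1980}
Hall, P., Heyde, C.~C., 1980. Martingale Limit Theory and Its Application.
Academic Press, New York.

\bibitem[Hansen(1992)]{hansen_1992}
Hansen, B.~E., 1992. Convergence to stochastic integrals for dependent
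heterogeneous processes. Econometric Theory 8, 489--500.

\bibitem[Hob{\ae}k~Haff(2013)]{hobaek_haff_2013}
Hob{\ae}k~Haff, I., 2013. Parameter estimation for pair-copula constructions.
Bernoulli 19, 462--491.

\bibitem[Jennrich(1969)]{jennrich_1969}
Jennrich, R.~I., 1969. Asymptotic properties of non-linear least squares
estimators. Annals of Mathematical Statistics 40, 633--643.

\bibitem[Kuipers and Niederreiter(1974)]{kuipers_niederreiter_1974}
Kuipers, L., Niederreiter, H., 1974. Uniform Distribution of Sequences.
Wiley, New York.

\bibitem[Newey and McFadden(1994)]{newey_mcfadden_1994}
Newey, W.~K., McFadden, D., 1994. Large sample estimation and hypothesis
testing. In: Handbook of Econometrics, vol.~4. Elsevier, Amsterdam,
pp.~2111--2245.

\bibitem[Ng and Tao(2026)]{ng_tao_2026}
Ng, H., Tao, Y., 2026. Vine Copula VAR: From recursive margins to joint
forecast inference. arXiv:2610.07589.

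\bibitem[West(1996)]{west_1996}
West, K.~D., 1996. Asymptotic inference about predictive ability.
Econometrica 64, 1067--1084.

\bibitem[West and McCracken(1998)]{west_mccracken_1998}
West, K.~D., McCracken, M.~W., 1998. Regression-based tests of predictive
ability. International Economic Review 39, 817--840.

\end{thebibliography}
\end{document}
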